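# A Deterministic Rescaling Algorithm for Conic Feasibility in Time $\tilde O(mn^{3/2}\log(2/\rho))$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that solves $Az>0$, for $m\ge n$ constraints in $n$ dimensions with margin $\rho>0$, in $\tilde O(mn^{3/2}\log(2/\rho))$ real arithmetic operations. It uses fast matrix multiplication. The bound improves Barr's $O(mn^3\log n\log(1/\rho))$ and, when $m=n^c$ with fixed $c>6/5$, every published deterministic bound known to us that is linear in $\log(1/\rho)$. If each constraint has at most $\kappa$ nonzero entries, the time is $\tilde O(\sqrt n\,(m\kappa^{3/2}+n^\omega)\log(2/\rho))$, where $\omega$ is an exponent for matrix multiplication. Both bounds extend to linear programs with given concentric inner and outer balls.

## 1 A Faster Deterministic Rescaling Algorithm

### 1.1 Historical and Technical Background

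Rosenblatt's perceptron [22] looks for a vector $z$ that has positive inner product with every row $a_i$ of an $m\times n$ matrix $A$. It repeatedly adds a violated row to $z$. We assume throughout that $m\ge n$ and that the rows have unit length. The *margin* is

$$\rho=\max_{\|z\|=1}\ \min_i\ a_i\cdot z .$$

If $\rho>0$, the perceptron stops after at most $1/\rho^2$ updates [20]. Our concern is with algorithms whose time is linear in $\log(1/\rho)$.

Time means the number of arithmetic operations, comparisons and square roots on real numbers. The notation $\tilde O$ hides a fixed power of $\log(2m)$. We write $\omega\in(2,3]$ for any constant such that two $n\times n$ matrices can be multiplied in time $O(n^\omega)$. The value $\omega=5/2$ is allowed by [10], and a recent result allows any $\omega>9/4$ [21].

#### 1.1.1 Linear Programming Methods

The fastest algorithms for $Az>0$ come from linear programming. The table lists the deterministic ones, without the factor $\log(2/\rho)$ and powers of $\log m$. Here $\mathcal M$ is the cost of multiplying an $m\times n$ matrix by an $n\times n$ matrix.

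| Method | Time |
|---|---|
| Cutting planes [24] | $mn^2+n^{\omega+1}$ |
| Logarithmic barrier with lazy updates [16, 25] | $m^{3/2}n$ |
| Projection maintenance [3] | $m^\omega$ plus further terms |
| Lee–Sidford method with exact leverage scores [17] | $\sqrt n\,\mathcal M$ |

Square multiplication gives $\mathcal M=O(mn^{\omega-1})$. Rectangular multiplication [23] does better for tall matrices, but we know of no fixed $c$ for which $\mathcal M=mn^{1+o(1)}$ has been proved at $m=n^c$. There is also a strongly polynomial bound $O(nm^2+m^{50})$ [19], which competes only for extremely small margins.

Randomized methods are faster. Lee and Sidford [18] reduced the average cost of their $\tilde O(\sqrt n)$ iterations to about one pass over $A$. Later bounds are $mn+n^3$ [5], $mn+n^{5/2}$ [4] and $m^{\omega+o(1)}$ [15]. All of these depend on random sampling or sketching.

#### 1.1.2 Rescaled Perceptron Algorithms

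Dunagan and Vempala [12] made the perceptron polynomial by alternating its updates with randomized changes of the inner product. Barr [1] gave a deterministic variant with the stated time $O(mn^3\log n\log(1/\rho))$. Dadush, Végh and Zambelli [11] and Hoberg and Rothvoss [13] introduced deterministic rescalings of higher rank, and obtained $\tilde O(mn^3\log(1/\rho))$.

### 1.2 A Deterministic Algorithm with One Pass per Round

We obtain the deterministic time $\tilde O(mn^{3/2}\log(2/\rho))$. The algorithm has $\tilde O(\sqrt n\log(2/\rho))$ rounds, and the average cost of a round is, up to logarithms, that of one pass over a dense matrix $A$. For dense input this is the bound of [18], without randomness.

The gain over [1] is a factor $n^{3/2}$, up to logarithms. With the present bounds for matrix multiplication, we are below every entry of the table by a power of $n$ when $m=n^c$ and $c>6/5$ is fixed. The gain over the last entry is the factor $\mathcal M/(mn)$, which shrinks as $c$ grows. For sparse rows we obtain a gain that needs no fast multiplication (Section 1.3.1).

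We do not improve on [3] for nearly square matrices, or on the best randomized bounds. We make no claim about bit complexity, and we have not optimized the power of $\log m$.

#### 1.2.1 How to Reduce the Number of Rounds

We replace the perceptron updates by weighted Newton steps. The weights, the norm and the potential go back to Lee and Sidford [17]. The form used here, with regularized leverage scores and unequal primal and dual step lengths, is due to van den Brand, Lee, Sidford and Song [5]. Proposition 1.2 is a version of their analysis, which we prove in full. A barrier was applied directly to $Az>0$ in [7].

#### 1.2.2 How to Avoid Random Sketches

A Newton step needs the approximate length of every row in an inner product that changes from round to round. Computing these lengths costs $\mathcal M$, and this is where the earlier methods use random projections. Our contribution is to maintain the lengths deterministically at average cost $\tilde O(mn)$.

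During $k$ rounds, as many as about $k^2m/n$ row weights may change noticeably. The inner product, however, changes noticeably in only $\tilde O(k^2)$ directions. We find these directions and rescale only along them. All row lengths are then updated by one matrix product, which costs $\tilde O(mn\sqrt{k^2})=\tilde O(kmn)$ when $\omega=5/2$. We do this once in every $k$ rounds, for each power of two $k$ up to about $\sqrt n$.

Several ingredients are borrowed. Lazy updates of weights and inverses come from [16, 25, 8, 3], and checks at dyadic intervals appear in [5]. Low-rank approximation of a slowly moving matrix was used for semidefinite programming in [14]. The determinant count in Proposition 1.3 follows an idea from online row sampling [9].

### 1.3 The Deterministic Rescaling Algorithm

Until Theorem 1.1 we call the input matrix $A_0$, of size $m_0\times n_0$, and work with a padded matrix $A$ that has $n=n_0+1$ columns. It has an *ordinary* row $(a,0)$ for each row $a$ of $A_0$, and $n$ *auxiliary* rows

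$$(e_1,1),\ \dots,\ (e_{n_0},1),\ (0,1).$$

Thus $A$ has rank $n$ and $m=m_0+n=O(m_0)$ rows, which we denote by $a_i$.

Let $L$ be the least power of two with $2^L\ge4m$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. The constants in our error estimates do not depend on $L_0$. Put

$$\alpha=L^{-1},\quad \lambda=L^3,\quad \gamma=L^{-5},\quad \zeta=L^{-8},\quad \theta=3L\zeta,\quad \beta=\frac{L^{-9}}{\sqrt n},\quad \nu=\frac nm .$$

Operations on vectors act coordinatewise. We write $\|u\|_w^2=\sum_iw_iu_i^2$ and $G(u)=A^T\operatorname{diag}(u)A$. The relation $X\approx_\epsilon Y$ means $e^{-\epsilon}Y\le X\le e^\epsilon Y$, coordinatewise for vectors and in the semidefinite order for matrices.

Given $b\in\mathbb R^m$, a *state* is a triple $(x,y,\mu)$ with $s=Ax+b>0$, $y>0$ and $\mu>0$. It determines

$$d=\frac ys,\qquad f=y^{1-\alpha}s^{-1-\alpha},\qquad \sigma_i=f_i\,a_i^TG(f)^{-1}a_i,\qquad \tau=\sigma+\nu,\qquad v=\log\frac{ys}{\mu\tau}.$$

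The numbers $\sigma_i$ are the *leverage scores* of the weights $f$. They lie in $[0,1]$, sum to $n$, and are unchanged when $f$ is multiplied by a constant. If $f'\approx_\epsilon f$, the scores of $f'$ satisfy $\sigma'\approx_{2\epsilon}\sigma$.

A state is *centered* if

$$\Phi(v):=\sum_i\cosh(\lambda v_i)\le8^L .$$

In a centered state,

$$\|v\|_\infty\le3L^{-2},\qquad \nu/2\le y_is_i/\mu\le4. \tag{1}$$

We first give the whole algorithm and then its parts.

**Algorithm 1.1** *The Deterministic Rescaling Algorithm*

*Input:* $A_0$ and a threshold $\rho_0\in[0,1]$.

*Output:* A vector $z$ with $A_0z>0$, or a probability vector $\pi$ with $\|A_0^T\pi\|\le\rho_0$.

1. *Initial Phase.* On ordinary rows let $b_i=1$ and $y_i=\nu/b_i$. On auxiliary rows let $b_i=4^{-L}$ and $y_i=(1+\nu)/b_i$. Let $x=0$, $\mu=1$ and $t=0$.
2. *Check.* Let $z$ be the first $n_0$ coordinates of $x$. Let $\pi$ be the ordinary part of $y$, scaled to have sum one. If $A_0z>0$, output $z$ and stop. If $\|A_0^T\pi\|\le\rho_0$, output $\pi$ and stop.
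3. *Rescaling Phase.* Run Algorithm 1.4 for round $t$.
4. *Newton Phase.* Run Algorithm 1.2 with $\mu^+=(1+\beta)\mu$.
5. Increase $t$ by one and return to step 2.

The auxiliary rows provide a centered starting point.

**Proposition 1.1** *The initial state satisfies $\Phi(v)\le2m$ and $\|y\|_1\le3n4^L$. This remains true if the ordinary rows are arbitrary unit vectors with $b_i\ge1$.*

**Proof:** Put $\delta=4^{-L}$. We have $f_i\le1$ on ordinary rows and $f_i\ge\delta^{-2}$ on auxiliary rows. A unit vector $(a,\xi)$ is the combination of the auxiliary rows with coefficients $(a,\ \xi-\sum_ja_j)$, whose squared norm is at most $2n$. Hence $\sigma_i\le2n\delta^2$ on ordinary rows.

The scores are at most one and sum to $n$, so $\sigma_i\ge1-2mn\delta^2$ on auxiliary rows. Since $y_is_i$ equals $\nu$ and $1+\nu$ in the two cases, $\|v\|_\infty\le4mn\delta^2\le1/\lambda$. Thus $\Phi(v)\le2m$. Finally, $\|y\|_1\le m\nu+2n/\delta\le 3n4^L$. □

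**Algorithm 1.2** *Newton Phase*

*Input:* A centered state, vectors $\bar d\approx_\gamma d$ and $\bar\tau\approx_\gamma\tau$, the inverse of $H=G(\bar d)$, and $\mu^+=(1+\beta)^{\pm1}\mu$.

*Output:* A state $(x^+,y^+,\mu^+)$.

1. Let $w=\bar ds^2/\mu$, $\ \bar v=\log(ys/(\mu\bar\tau))$ and $g=\sinh(\lambda\bar v)$.
2. Let $h$ minimize $g\cdot h$ subject to $\|h\|_\diamond\le\gamma$, where $\|u\|_\diamond=\max\{\|u\|_\infty,\ L^2\|u\|_w\}$.
3. Let $\hat x=H^{-1}A^T(\bar dsh)$, and put
$$x^+=x+(1-\alpha)\hat x,\qquad y^+=y+(1+\alpha)\,\bar d\,(sh-A\hat x).$$

Since $L$ is a power of two, $f$ and $g$ are computed by repeated square roots and squarings. The minimizer in step 2 is

$$h_i=-\operatorname{sign}(g_i)\min\{\gamma,\ \eta|g_i|/w_i\},$$

where $\eta\in(0,\infty]$ is as large as the constraint permits, and $h_i=0$ if $g_i=0$. It is found by sorting. The phase therefore takes $O(1)$ products of $A$ or $A^T$ with a vector and $\tilde O(m+n^2)$ further operations.

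For positive definite $X,Y$, let $\operatorname{dist}(X,Y)=(\sum_j\log^2\chi_j)^{1/2}$, where the $\chi_j$ are the eigenvalues of $Y^{-1}X$. We use the standard fact that this is a metric, equal to the least length $\int\|X^{-1/2}\dot XX^{-1/2}\|_F$ of a positive definite curve joining the two matrices [2, Section 6.1].

**Proposition 1.2** *Algorithm 1.2 returns a state with $A^Ty^+=A^Ty$ and*

$$\Phi(v^+)\le\max\{\Phi(v),\ 8^L/2\}.$$

*Moreover,*

$$\|\log(d^+/d)\|\le\nu^{-1/2},\qquad \|\log(f^+/f)\|\le\nu^{-1/2},\qquad \operatorname{dist}(G(f^+),G(f))\le1. \tag{2}$$

**Proof:** The identity $A^Ty^+=A^Ty$ follows from the definition of $\hat x$. By (1), $w\approx_{4L^{-2}}\tau$.

*The projection.* Let $\Pi$ be the projection onto the range of $\operatorname{diag}(s)^{-1}A$ that is orthogonal for $\|\cdot\|_w$. Then $A\hat x/s=\Pi h$.

By (1), $(y_is_i/\mu)^{\alpha}\in[1/2,2]$. So, up to a common multiple, $f$ is within a factor $3$ of $w/s^2$. The leverage scores $\hat\sigma$ of the weights $w/s^2$ therefore satisfy $\hat\sigma_i\le9\sigma_i\le10w_i$. Cauchy–Schwarz gives $(\Pi u)_i^2\le(\hat\sigma_i/w_i)\|\Pi u\|_w^2$, so $\|\Pi u\|_\infty\le4\|u\|_w$. As $I-2\Pi$ preserves $\|\cdot\|_w$, we get

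$$\|\Pi u\|_\diamond\le\|u\|_\diamond,\qquad \|(I-2\Pi)u\|_\diamond\le(1+8L^{-2})\|u\|_\diamond. \tag{3}$$

*The path.* Put $p=(1-\alpha)\Pi h$ and $q=(1+\alpha)(I-\Pi)h$. Both have $\diamond$-norm at most $3\gamma$. We have $s^+=s(1+p)$ and $y^+=y(1+q\bar d/d)$, so both vectors are positive.

Move from the old state to the new one in unit time, with $s$, $y$ and $\log\mu$ changing linearly, and keep $w$ fixed. A prime denotes the time derivative. At every time,

$$\|(\log s)'-p\|_\diamond=O(\gamma^2),\qquad \|(\log y)'-q\|_\diamond=O(\gamma^2). \tag{4}$$

The weights $f$ change by a factor $e^{O(\gamma)}$, so $\tau\approx_{O(L^{-2})}w$ along the whole path.

*The change of the scores.* At a given time let $P$ be the projection matrix with entries $P_{ij}=\sqrt{f_if_j}\,a_i^TG(f)^{-1}a_j$, and let $P^{(2)}$ have entries $P_{ij}^2$. Differentiation gives

$$(\log\tau)'=\Lambda(\log f)',\qquad \Lambda=\operatorname{diag}(\tau)^{-1}\big(\operatorname{diag}(\sigma)-P^{(2)}\big).$$

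The matrix $P^{(2)}$ is positive semidefinite, and its nonnegative entries have row sums $\sigma_i$. Hence $0\preceq P^{(2)}\preceq\operatorname{diag}(\sigma)$, and $\Lambda$ is self-adjoint for $\|\cdot\|_\tau$ with spectrum in $[0,1]$. Since $P_{ij}^2\le\sigma_i\sigma_j$, Cauchy–Schwarz also gives $|(P^{(2)}u)_i|\le\sigma_i\|u\|_\sigma$.

For $J=\alpha I-(1-\alpha^2)\Lambda$ it follows that

$$\|Ju\|_\tau\le(1-\alpha)\|u\|_\tau,\qquad \|Ju\|_\infty\le(1-\alpha)\|u\|_\infty+\|u\|_\tau .$$

Consequently

$$\|Ju\|_\diamond\le(1-\alpha+O(L^{-2}))\|u\|_\diamond, \tag{5}$$

and in particular $\|\Lambda u\|_\diamond=O(\|u\|_\diamond)$.

*The change of $v$.* We have

$$p+q=h+\alpha(I-2\Pi)h,\qquad (1-\alpha)q-(1+\alpha)p=(1-\alpha^2)(I-2\Pi)h .$$

The change of $\mu$ contributes to $v'$ a vector of $\diamond$-norm at most $\beta L^2\sqrt{3n}=O(\gamma L^{-2})$. By (4), therefore,

$$\|v'-h-J(I-2\Pi)h\|_\diamond=O(\gamma L^{-2}).$$

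Integrating and using (3) and (5), we obtain

$$v^+=v+h+\psi,\qquad \|\psi\|_\diamond\le(1-\alpha/2)\gamma .$$

*The potential.* Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\diamond$, so that $g\cdot h=-\gamma\|g\|_*$. By the mean value theorem,

$$\Phi(v^+)-\Phi(v)=\lambda\sinh(\lambda\tilde v)\cdot(h+\psi)$$

for some $\tilde v$ with $\|\tilde v-\bar v\|_\infty\le3\gamma$. As $\lambda\gamma=L^{-2}$, we have $|\sinh(\lambda\tilde v_i)-g_i|=O(L^{-2})(|g_i|+1)$. Hence

$$\Phi(v^+)-\Phi(v)\le\lambda\gamma\Big(-\frac\alpha2\|g\|_*+O(L^{-2})\big(\|g\|_*+m\big)\Big).$$

If $\|g\|_*\ge m$, the right side is negative. Otherwise $|g_i|\le m\|e_i\|_\diamond\le2L^2m$ for all $i$, and

$$\Phi(v^+)\le2\Phi(\bar v)\le2m(1+2L^2m)\le8^L/2 .$$

*The movement.* If $u$ is $(\log d)'$ or $(\log f)'$, then $\|u\|_\diamond=O(\gamma)$, and so $\|u\|_\tau\le1$. Since $\tau\ge\nu$, this gives the first two bounds in (2). For $u=(\log f)'$ and $X=G(f)$,

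$$\|X^{-1/2}X'X^{-1/2}\|_F^2=u^TP^{(2)}u\le\|u\|_\sigma^2\le1,$$

which gives the third. □

We next find the directions along which to rescale. We use the following routine, which avoids computing eigenvalues.

Let $E$ be the Gram matrix of $r$ vectors. To *scan* $E$ with threshold $\vartheta\ge0$ is to go through the vectors in order, keeping each one whose squared distance from the span of those already kept exceeds $\vartheta$. The scan returns the kept set $K$ and a matrix $C$ with $CE_{KK}C^T=I$.

A scan takes time $O(r^\omega)$, by the usual block recursion (compare [6]). Scan the first half to get $K_1,C_1$, and put $F=E_{2,K_1}C_1^T$. The matrix $E_{22}-FF^T$ is the Gram matrix of the second half after the kept vectors have been projected out. Scan it to get $K_2,C_2$, and return

$$K=K_1\cup K_2,\qquad C=\begin{pmatrix}C_1&0\\-C_2F_{K_2}C_1&C_2\end{pmatrix},$$

where $F_{K_2}$ consists of the rows of $F$ in $K_2$. For positive definite $E$ and $\vartheta=0$ this gives $E^{-1}=C^TC$. Any invertible $X$ is then inverted through $X^{-1}=(X^TX)^{-1}X^T$.

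**Algorithm 1.3** *Selection of Directions*

*Input:* The inverse of a positive definite $n\times n$ matrix $Q$, and a factorization $\Delta=U^T\Gamma U$ with $-Q\preceq\Delta\preceq Q$. Here $U$ is nonzero of size $r\times n$, $r\le n$, and $\Gamma$ is symmetric.

*Output:* A matrix $Z$ with $n$ rows.

1. Scan $UQ^{-1}U^T$ with threshold $0$, obtaining $K,C$. Let $V=CU_K$, where $U_K$ consists of the kept rows.
2. Let $W=UQ^{-1}V^T$, $\ Y=W^T\Gamma W$ and $X=(Y/\theta)^L$.
3. Scan $X^2$, the Gram matrix of the columns of $X$, with threshold $1/n$.
4. Output the matrix $Z$ with columns $V^T\xi$, where $\xi$ runs over the kept columns of $X$.

We write $|Z|$ for the number of columns of $Z$, which may be zero.

**Proposition 1.3** *Algorithm 1.3 takes time $\tilde O(n^2r^{\omega-2})$. The columns of $Z$ are independent, and*

$$|x^T\Delta x|\le\theta\,x^TQx\qquad\text{whenever } Z^Tx=0 .$$

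*If at most $D$ eigenvalues of $Q^{-1}\Delta$ exceed $\theta/2$ in absolute value, then $|Z|=O(1+DL\log L)$.*

**Proof:** The algorithm performs two scans and $O(\log L)$ products, each having one dimension at most $r$ and the others at most $n$. This gives the time bound.

The rows of $V$ are a basis of the row space of $U$, and $VQ^{-1}V^T=I$. Hence $U=WV$ and $\Delta=V^TYV$. The matrix $VQ^{-1/2}$ has orthonormal rows. Therefore $\|Vx\|^2\le x^TQx$, and $Y$ has the same nonzero eigenvalues as $Q^{-1}\Delta$. The columns of $Z$ are independent because the kept columns are independent and $V^T$ is injective.

Suppose $Z^Tx=0$. Then $u=Vx$ is orthogonal to the kept columns. Every column of $X$ lies within $n^{-1/2}$ of their span, so $\|Xu\|\le\|u\|$. This says that $u^TY^{2L}u\le\theta^{2L}\|u\|^2$. Jensen's inequality gives

$$|x^T\Delta x|=|u^TYu|\le\theta\|u\|^2\le\theta\,x^TQx .$$

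Suppose $|Z|\ge1$, and let $E$ be the Gram matrix of the kept columns. Its determinant is the product of the successive squared distances, so $\det(nE)\ge1$. Minkowski's determinant inequality then gives $\det(I+nE)\ge2^{|Z|}$. Since $E$ is a principal submatrix of $X^2$ and the eigenvalues of $Y$ lie in $[-1,1]$,

$$2^{|Z|}\le\det(I+nX^2)\le(1+n\theta^{-2L})^D\,(1+n4^{-L})^n .$$

The last factor is at most $e$. Taking logarithms completes the proof. □

We can now describe the rescaling. For positive definite $X$ put

$$X[Z]=XZ(Z^TXZ)^{-1}Z^TX,$$

with $X[Z]=0$ if $Z$ is empty.

Let $T$ be the power of two in $[\sqrt n,2\sqrt n)$. Round $t$ has *span* $k=\gcd(t,T)$. If $k<T$, its *parent* is round $t-k$, whose span is at least $2k$. The *depth* of a round is the number of parent steps needed to reach a round of span $T$. It is at most $L$.

Each round stores a record containing

- the weights $d,f$ and approximations $\bar d,\bar f$;
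- the matrices $H=G(\bar d)$ and $M=G(\bar f)$, and their inverses;
- a matrix $N$, which is the current inner product, and the squared row lengths $\ell_i=a_i^TNa_i$.

It is enough to keep the latest record of each span. A superscript $\circ$ refers to the parent's record.

**Algorithm 1.4** *Rescaling Phase*

*Input:* The state in round $t$ and the stored records.

*Output:* A new record and a vector $\bar\tau$.

1. If $k=T$, let $\bar d=d$, $\bar f=f$ and $N=M^{-1}$, compute the record directly, and go to step 6.
2. Let $S$ be the set of $i$ for which $d_i/d_i^\circ$ or $f_i/f_i^\circ$ lies outside $[(1+\zeta)^{-1},1+\zeta]$. Put $(\bar d_i,\bar f_i)=(d_i,f_i)$ on $S$, and $(\bar d_i,\bar f_i)=(\bar d_i^\circ,\bar f_i^\circ)$ elsewhere.
3. Compute $H$, $M$, their inverses, and the inverse of $Q=M+M^\circ$.
4. Obtain $Z$ by running Algorithm 1.3 on $Q$ and $\Delta=M-M^\circ$. If $|S|\le n$, let $U$ consist of the rows of $A$ in $S$, with $\Gamma$ diagonal. If $|S|>n$, use $U=I$ and $\Gamma=\Delta$. If $S$ is empty, let $Z$ be empty.
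5. Let $N=N^\circ-N^\circ[Z]+M^{-1}[Z]$, and update $\ell$.
6. Output the record and $\bar\tau=f\ell+\nu$.

**Proposition 1.4** *In every round $\bar d\approx_\gamma d$ and $\bar\tau\approx_\gamma\tau$. If (2) held in all earlier rounds and the span is $k<T$, then*

$$|S|=\tilde O(k^2m/n),\qquad |Z|=\tilde O(k^2).$$

**Proof:** Induction on the depth $j$ gives $\bar d\approx_{j\zeta}d$ and $\bar f\approx_{j\zeta}f$. In particular, $M\approx_{L\zeta}G(f)$.

We claim that $N\approx_{3j\theta}M^{-1}$. This holds at depth zero. For the induction step, let the columns of $B$ be a basis of $\ker Z^T$. Every positive definite $X$ satisfies

$$X-X[Z]=B(B^TX^{-1}B)^{-1}B^T, \tag{6}$$

where the right side is zero if the kernel is trivial. Indeed, after multiplication by $X^{-1/2}$ on both sides, each side is the orthogonal projection onto the complement of the range of $X^{1/2}Z$.

Proposition 1.3 gives $B^TMB\approx_{3\theta}B^TM^\circ B$. By the induction hypothesis, $B^T(N^\circ)^{-1}B\approx_{3j\theta}B^TMB$. Applying (6) to $N^\circ$ and to $M^{-1}$ yields

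$$N^\circ-N^\circ[Z]\ \approx_{3j\theta}\ M^{-1}-M^{-1}[Z].$$

Adding the positive semidefinite matrix $M^{-1}[Z]$ to both sides proves the claim. Since $3L\theta+L\zeta\le\gamma$, the two approximations follow.

Next, (2) gives

$$\|\log(d/d^\circ)\|^2+\|\log(f/f^\circ)\|^2\le2k^2/\nu .$$

Each index in $S$ contributes at least $\zeta^2/4$ to the left side. Hence $|S|\le8k^2m/(n\zeta^2)$.

Finally, let $\chi_j$ and $\bar\chi_j$ be the ordered eigenvalues of $G(f^\circ)^{-1}G(f)$ and $(M^\circ)^{-1}M$. By (2), $\sum_j\log^2\chi_j\le k^2$. By the min–max principle, $\bar\chi_j\approx_{2L\zeta}\chi_j$.

The eigenvalues of $Q^{-1}\Delta$ are $(\bar\chi_j-1)/(\bar\chi_j+1)$, which have absolute value at most $\frac12|\log\bar\chi_j|$. Such a value can exceed $\theta/2$ only if $|\log\chi_j|>L\zeta$. So Proposition 1.3 applies with $D\le k^2/(L\zeta)^2$, and $|Z|=\tilde O(k^2)$. □

Propositions 1.1, 1.2 and 1.4 show by induction that every Newton Phase receives valid input, that $\Phi(v)\le8^L/2$ throughout, and that $A^Ty$ never changes.

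**Proposition 1.5** *With $\omega=5/2$, a round of span $k$ takes time $\tilde O(kmn)$. The first $t$ rounds take time $\tilde O((t+\sqrt n)mn)$.*

**Proof:** Cutting the matrices into square blocks shows that a product with dimensions $n_1\ge n_2\ge n_3$ takes time $O(n_1n_2\sqrt{n_3})$. A round of span $T$ therefore takes $\tilde O(mn^{3/2})=\tilde O(Tmn)$.

Let $k<T$. The Check, the Newton Phase, the search for $S$ and the copying of a record take $\tilde O(mn)$. If $S$ is nonempty, put $r=\min\{|S|,n\}$. By Proposition 1.4 and $m\ge n$,

$$|S|\le\sqrt{m|S|}=\tilde O(km/\sqrt n),\qquad n^2\sqrt{|S|}=\tilde O(kmn). \tag{7}$$

The remaining work has three parts.

(a) The differences $H-H^\circ$ and $M-M^\circ$ are sums of $|S|$ matrices of rank one. They are formed in time $O(n^2\sqrt{|S|}+|S|n^{3/2})$, which is $\tilde O(kmn)$ by (7).

(b) If $|S|>n$, we invert $H$, $M$ and $Q$ directly. Otherwise we use

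$$(X+U^T\Gamma U)^{-1}=X^{-1}-X^{-1}U^T(I+\Gamma UX^{-1}U^T)^{-1}\Gamma UX^{-1}$$

with $X=H^\circ$, $M^\circ$ and $2M^\circ$. The inner matrix is invertible because the updated matrix is.

For $X=N^\circ$ and $X=M^{-1}$, a scan of $Z^TXZ$ gives $X[Z]=FF^T$, where $F=XZC^T$ has $|Z|\le r$ columns. The inversions, Algorithm 1.3 and the computation of $N$ together take time $\tilde O(n^2r^{\omega-2})$. This is $\tilde O(kmn)$ by (7).

(c) The number $\ell_i$ changes by the difference of the squared norms of the $i$th rows of the two products $AF$. These products take time $O(mn\sqrt{|Z|})=\tilde O(kmn)$.

Among the first $t$ rounds, at most $t/k+1$ have span $k$. Summing over the $O(L)$ possible spans proves the second statement. □

It remains to count the rounds.

**Lemma 1.1** *If $\bar\rho=\max\{\rho,\rho_0\}>0$, Algorithm 1.1 stops after $\tilde O(\sqrt n\log(2/\bar\rho))$ rounds.*

**Proof:** Let $y^{\rm ord}$ be the ordinary part of $y$. The last coordinate of the constant vector $A^Ty$ is the sum of the auxiliary coordinates of $y$, so this sum is constant. The other coordinates of $A^Ty$, together with Proposition 1.1, then give

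$$\|A_0^Ty^{\rm ord}\|\le6n4^L .$$

Suppose that the Check does not stop the algorithm. Some ordinary row then has $s_i\le1$, so $y_i\ge\mu\nu/2$ by (1). Hence

$$\|A_0^T\pi\|\le\frac{12n4^L}{\mu\nu}\le\frac{16^L}{\mu}.$$

For every unit vector $u$, the least coordinate of $A_0u$ is at most $\pi^TA_0u\le\|A_0^T\pi\|$. Thus $\rho\le\|A_0^T\pi\|$. Also $\rho_0<\|A_0^T\pi\|$, since the algorithm did not stop. We conclude that $(1+\beta)^t=\mu\le16^L/\bar\rho$. □

We return to the notation of Section 1.1, where $A$ is the input matrix.

**Theorem 1.1** *Let $A$ be an $m\times n$ matrix with unit rows, $m\ge n$, and margin $\rho>0$. Algorithm 1.1 with $\rho_0=0$, and without knowledge of $\rho$, deterministically finds $z$ with $Az>0$ in time*

$$\tilde O\big(mn^{3/2}\log(2/\rho)\big).$$

*For any value of the margin and a given $\rho_0\in(0,1]$, it runs in time $\tilde O(mn^{3/2}\log(2/\rho_0))$. It then returns either such a vector $z$ or a probability vector $\pi$ with $\|A^T\pi\|\le\rho_0$, which certifies that $\rho\le\rho_0$.*

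**Proof:** The time bounds follow from Lemma 1.1 and Proposition 1.5. Every probability vector satisfies $\|A^T\pi\|\ge\rho$. This proves the statement about the certificate, and shows that the output is $z$ when $\rho>\rho_0$. □

#### 1.3.1 Sparse Constraints and Linear Programs

**Corollary 1.1** *Suppose that each row has at most $\kappa\le n$ nonzero entries and is given as a list of them. Then Theorem 1.1 also holds with $mn^{3/2}$ replaced by $\sqrt n\,(m\kappa^{3/2}+n^\omega)$.*

**Proof:** The auxiliary rows have at most two nonzero entries. We bound the work in Proposition 1.5 again. The Check and the Newton Phase take $\tilde O(m\kappa+n^2)$. A record of span $T$ takes $\tilde O(m\kappa^2+n^\omega)$, and $\kappa^2=O(T\kappa^{3/2})$.

Now let the span be $k<T$. Part (a) takes $O(|S|\kappa^2+n^2)$, which is $\tilde O(km\kappa^{3/2}+n^2)$ by (7). Part (b) takes $\tilde O(n^\omega)$. In part (c) we either compute the products $AF$ or evaluate each $a_i^TNa_i$ directly. The cheaper choice takes

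$$O(m\kappa\min\{|Z|,\kappa\})=O\big(m\kappa^{3/2}\sqrt{|Z|}\big)=\tilde O(km\kappa^{3/2}).$$

Summing over the spans, $t$ rounds take time $\tilde O((t+\sqrt n)(m\kappa^{3/2}+n^\omega))$. □

For example, let $\kappa=\sqrt n$ and $m\ge n^3$. With sparse products evaluated directly, cutting planes cost $mn\kappa=mn^{3/2}$, and the Lee–Sidford method with exact scores costs $m\sqrt n\,\kappa^2=mn^{3/2}$. Corollary 1.1 gives $mn^{5/4}$, even with $\omega=3$.

The same rounds solve linear programs without a binary search.

**Corollary 1.2** *Let $\mathcal P=\{z\in\mathbb R^n:Az+b\ge0\}$ have $m$ constraints. Suppose we are given $z_0$ and $0<r\le R$ such that $\mathcal P$ contains the ball of radius $r$ about $z_0$ and lies in the ball of radius $R$ about $z_0$. For $c\in\mathbb R^n$ and $\epsilon\in(0,1)$, a point $z\in\mathcal P$ with*

$$c\cdot z\le\min_{u\in\mathcal P}c\cdot u+\epsilon R\|c\|$$

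*can be found deterministically in time $\tilde O(mn^{3/2}\log(2R/(r\epsilon)))$. The replacement in Corollary 1.1 applies here too.*

**Proof:** Boundedness implies $m\ge n$. We may assume $z_0=0$, $r=1$, $\|c\|=1$ and unit rows, so that $b_i\ge1$. Pad the system as before, keeping these $b_i$, and add one more ordinary row $(0,-1)$ with $b_i=R$. From now on $A,m,n$ refer to the padded system. Its feasible set lies in the ball of radius $2R$ about the origin and projects onto $\mathcal P$.

Start from the state of Proposition 1.1. Run the Rescaling and Newton Phases with increasing $\mu$, stopping as soon as $\mu\ge64^LR$. Then put

$$\xi=(c,0)-A^Ty,\qquad u=G(d)^{-1}\xi,\qquad \tilde y=y+d\,(Au).$$

We have $A^T\tilde y=(c,0)$ and $(\tilde y-y)/y=Au/s$. Proposition 1.1 gives $\|\xi\|\le2\cdot8^L$.

If $u\ne0$, both points $x\pm u/\|Au/s\|$ are feasible. Hence $\|u\|\le2R\|Au/s\|$, and by (1),

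$$\frac{\mu\nu}2\|Au/s\|^2\le u^TG(d)u=u\cdot\xi\le2R\,\|Au/s\|\,\|\xi\| .$$

Thus $\|Au/s\|\le2\cdot4^{-L}$. Replacing $y$ by $\tilde y$ changes each $v_i$ by $O(4^{-L})$, and so at most doubles $\Phi$. Since $\Phi$ was at most $8^L/2$, the new state is centered.

Restart the round counter and run the two phases with decreasing $\mu$ until $3n\mu\le\epsilon$. For every feasible $x^*$ with slack vector $s^*$,

$$(c,0)\cdot(x-x^*)=y\cdot(s-s^*)\le y\cdot s\le3n\mu\le\epsilon .$$

Dropping the last coordinate of $x$ gives the required point. There are $\tilde O(\sqrt n\log(2R/\epsilon))$ rounds in all. The cost bounds of Proposition 1.5 and Corollary 1.1 apply to both runs, and the change from $y$ to $\tilde y$ costs no more than a round of span $T$. □

## References

[1] O. Barr, A deterministic and polynomial modified perceptron algorithm, *Computer Science Journal of Moldova* **13**(3), 2005.

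[2] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[3] J. van den Brand, A deterministic linear program solver in current matrix multiplication time, *SODA* 2020. arXiv:1910.11957.

[4] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, *STOC* 2021. arXiv:2101.05719.

[5] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, *STOC* 2020. arXiv:2002.02304.

[6] J. R. Bunch and J. E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, *Math. Comp.* **28**, 1974.

[7] A. Chan-Hon-Tong, The self-concordant perceptron is efficient on a sub-family feasibility instances, arXiv:1901.08525.

[8] M. B. Cohen, Y. T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, *STOC* 2019.

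[9] M. B. Cohen, C. Musco and J. Pachocki, Online row sampling, *APPROX* 2016.

[10] D. Coppersmith and S. Winograd, On the asymptotic complexity of matrix multiplication, *SIAM J. Comput.* **11**, 1982.

[11] D. Dadush, L. A. Végh and G. Zambelli, Rescaling algorithms for linear conic feasibility, arXiv:1611.06427.

[12] J. Dunagan and S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, *Math. Program.* **114**, 2008.

[13] R. Hoberg and T. Rothvoss, An improved deterministic rescaling for linear programming algorithms, arXiv:1612.04782.

[14] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, *FOCS* 2020.

[15] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.

[16] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* **4**, 1984.

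[17] Y. T. Lee and A. Sidford, Solving linear programs with sqrt(rank) linear system solves, arXiv:1910.08033.

[18] Y. T. Lee and A. Sidford, Efficient inverse maintenance and faster algorithms for linear programming, *FOCS* 2015.

[19] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.

[20] A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[21] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, 2026.

[22] F. Rosenblatt, *Principles of Neurodynamics*, Spartan Books, 1962.

[23] P. Uznański, Rectangular matrix multiplication from polynomial products, arXiv:2610.10494.

[24] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *FOCS* 1989.

[25] P. M. Vaidya, Speeding-up linear programming using fast matrix multiplication, *FOCS* 1989.
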